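# Dimension-Free Private Spectral Approximation of Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral approximation of the second moment matrix of a data set can replace the data in principal components analysis, ridge regression and kernel methods. Under differential privacy such an approximation must have an additive error, and for general records the known bounds on this error are polynomial in the dimension or in the number of records. We show that neither dependence is needed. Suppose the records come from an arbitrary set of $m$ vectors in the unit ball. We give a pure $\epsilon$-differentially private algorithm, running in time polynomial in $m$, that preserves the variance in every direction up to a factor $1\pm\gamma$ and an additive error $\tilde O(\log m/(\epsilon\gamma^{1+c}))$, for any constant $c>0$. The error does not depend on the dimension. We also show that additive error $\Omega(\log m/(\epsilon\gamma))$ is necessary.

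## 1 Introduction

Many learning algorithms see their data $x_1,\dots,x_n\in\mathbb R^d$ only through the matrix $M=\sum_i x_ix_i^T$. When the records are sensitive, it is natural to publish one differentially private surrogate $\hat M$ and run all of these algorithms on it. A useful surrogate must be accurate in directions of small variance as well as large. We therefore ask for
$$(1-\gamma)M-\lambda I\ \preceq\ \hat M\ \preceq\ (1+\gamma)M+\lambda I,\tag{1}$$
with the additive error $\lambda$ as small as possible.

For records in the unit ball and constant $\gamma$ and $\epsilon$, existing methods achieve $\lambda\approx d$ under pure privacy and $\lambda\approx\sqrt d$ under approximate privacy. The corresponding lower bounds use exponentially many possible records. Often there are far fewer: a record may be a sparse feature vector, the embedding of a token, a kernel feature of a point in a finite domain, or an edge of a graph. If the $m$ possible records are orthonormal, then (1) asks for a histogram, and $\lambda=O(\log m/\epsilon)$ suffices. Does a bound of this kind hold for *every* set of $m$ vectors?

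We show that it does. Our algorithm, **PSA** (private spectral approximation), satisfies pure differential privacy, runs in time polynomial in $m$, and outputs a weighted synthetic data set. Its additive error is linear in $\log m$, polylogarithmic in $n$, and independent of $d$. For example, suppose $m=\mathrm{poly}(d)$ and $M\succeq\Omega(n/d)I$. Then $n=d\,\mathrm{polylog}(d)$ records suffice for a purely multiplicative approximation. Earlier general methods need about $d^{3/2}$ records even under approximate privacy. A lower bound shows that our dependence on $m$, $\epsilon$ and $\gamma$ is nearly optimal.

PSA searches for badly approximated directions by a noisy power iteration. The obstacle is that a few records may align with the iterate and force the noise up. We set such records aside in each round and treat them later. The matrix being estimated then changes from round to round, so we control only a *product* of different error matrices. An inequality from complex analysis turns this into a bound on their *average*.

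Two gaps remain. The upper bound exceeds the lower bound by a polylogarithmic factor in $n/\gamma$ and an arbitrarily small power of $1/\gamma$. Also, the running time is polynomial in $m$ rather than in $\log m$.

### Related Work

Blocki et al. (2012) studied private variance queries with mixed multiplicative and additive error. Their error is dimension-free for a fixed direction, but not for all directions at once. Gaussian noise gives operator norm error $\tilde O(\sqrt d/\epsilon)$ under approximate privacy (Dwork et al., 2014). Under pure privacy the optimal error for unrestricted records is of order $d/\epsilon$ (d'Orsi and Novikov, 2025; see also arXiv:2612.11336). The linear dependence on $d$ is already necessary for the top eigenvector (Chaudhuri et al., 2012; Kapralov and Talwar, 2013).

For finite universes, projection mechanisms (Nikolov et al., 2013; Nikolov, 2023) are dimension-free, but their error is about $\sqrt n$. Query release with relative error (Ghazi et al., 2025) depends polynomially on the logarithm of the number of queries, and that logarithm is of order $d$ here.

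The closest work concerns graphs, where $M$ is a Laplacian. Eliáš et al. (2020) asked for an efficient release of all cuts with relative error and nearly linear additive error. After progress by Aamand et al. (2025), this was achieved by Eliáš et al. (2026) and sharpened by Liu and Meng (2026). Cuts test (1) only on indicator vectors. For the whole spectrum of an $N$-vertex graph of maximum degree $d_{\max}$, Fan et al. (2026) obtain error $\tilde O((Nd_{\max})^{1/4})$, and refinements that are also polynomial in $N$. We use no graph structure. To our knowledge, no polylogarithmic bound for arbitrary universes was known, even with unlimited running time.

Several of our tools have precedents.

- Jambulapati et al. (2023) recover a matrix from a known dictionary, without privacy, by playing matrix multiplicative weights against a packing program. We use a similar game, and the same division of roles appears in Gaboardi et al. (2014).
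- Private power iteration was studied by Hardt and Price (2014).
- Gradually decreasing a ridge parameter follows Li et al. (2013) and Kapralov et al. (2014). Kamath et al. (2019) use a related private preconditioner.
- Lemma 7 is a variant of the complex interpolation argument of Sutter et al. (2017).
- Our noise is a multivariate Huber distribution, whose scalar version was used for privacy by Gowtham et al. (2022). Related envelopes of densities appear in Borgs et al. (2018) and Fitzsimons (2026).

## 2 Preliminaries

The *universe* $\mathcal X$ is a public set of $m\ge2$ vectors in the unit ball of $\mathbb R^d$. A data set is a histogram $a\in\mathbb R_{\ge0}^{\mathcal X}$ with $\|a\|_1\le n$, where the integer $n\ge2$ is public. Its second moment matrix is $M(a)=\sum_x a_xxx^T$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Products such as $fa$ of vectors indexed by $\mathcal X$ are entrywise. Throughout, $\epsilon\in(0,1]$ and $\gamma,\beta\in(0,1/2]$.

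**Definition 1.** A symmetric matrix $\hat M$ is a *$(\gamma,\lambda)$-approximation* to $M$ if (1) holds.

**Definition 2** (Dwork et al., 2006). An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr(\mathcal A(a)\in E)\le e^\epsilon\Pr(\mathcal A(a')\in E)+\delta$$
for all events $E$ and all $a,a'$ with $\|a-a'\|_1\le1$. When $\delta=0$ it is *$\epsilon$-differentially private*, or pure.

Privacy parameters add under adaptive composition. A quantity is *public* if it depends on the data only through earlier private releases. A *portion* of the data is a histogram $b=fa$ with $f\in[0,1]^{\mathcal X}$ public. Running times count arithmetic operations on real numbers.

## 3 Algorithms and results

Fix an integer $p\ge1$. Constants in $O(\cdot)$ may depend on $p$. Choose a sufficiently large constant $C$, and then a sufficiently large constant $C'$, both depending only on $p$. Set
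$$\ell=\log\frac n\gamma,\qquad L=\ell\log\frac m\beta,\qquad J=\lceil\log_2n\rceil,\qquad \alpha=\Big(\frac\gamma8\Big)^{1/p},$$
$$\eta=\frac{\alpha}{48J},\qquad T=\Big\lceil\frac{C\ell}{\eta^2}\Big\rceil,\qquad \rho=\sqrt{CL},\qquad \mu=\frac{C'L\,\ell^{4p+7}}{\epsilon\,\gamma^{2+4/p}}.$$

### 3.1 Noisy sums

PSA accesses the data through one operation. A *noisy sum* takes a portion $fa$, public vectors $c_x\in\mathbb R^D$, a clipping level $\Delta$ and a scale $\sigma$. Let $\bar c_x$ be $f_xc_x$, scaled down to length $\Delta$ if it is longer. Define
$$P=\{y:\ |\langle y,\bar c_x\rangle|\le\rho\Delta\ \text{ for all }x\},\qquad h(g)=\max_{y\in P}\Big(\langle g,y\rangle-\tfrac12\|y\|^2\Big).\tag{2}$$
The operation releases $\sum_xa_x\bar c_x+\sigma\xi$, where $\xi$ has density proportional to $e^{-h}$. Lemma 6 shows that this gives pure privacy, although $\xi$ is very nearly a standard Gaussian vector.

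### 3.2 Estimation in operator norm

Suppose we have public vectors $u_x$ with $\|u_x\|^2\le1/\mu$, and write $A(b)=\sum_xb_xu_xu_x^T$. For a portion $b$ with $A(b)\preceq I$, the procedure $\mathsf{Est}_i(b)$ aims to return $w\ge0$ with
$$\|A(b)-A(w)\|\le\alpha^i.\tag{3}$$
The procedure $\mathsf{Est}_0$ returns $0$. For $1\le i\le p$ we use a subroutine $\mathsf{Peel}_i$, which estimates part of $b$ and halves the bound on the remaining mass.

**Algorithm 1: $\mathsf{Est}_i(b)$.**

1. Set $w=0$.
2. For $\nu=n,\ n/2,\dots,\ n/2^{J-1}$: compute $(\bar s,\bar w)=\mathsf{Peel}_i(b,\nu)$, add $\bar w$ to $w$, and replace $b$ by $(1-\bar s)b$.
3. Return $w$.

We now describe $\mathsf{Peel}_i(b,\nu)$. Put
$$\theta=\alpha^{i-1},\qquad k=\Big\lceil\frac{CL}{\eta^2\theta^2}\Big\rceil,\qquad \phi_t=(1+8\eta^2)^t,\qquad \sigma_0^2=\frac\mu\nu,\qquad \sigma_t^2=\frac{\eta^2\phi_{t-1}\mu}{\nu}\ \ (t\ge1).$$
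Round $t$ chooses a public filter $s_t\in\{0,1\}^{\mathcal X}$ and a public histogram $w_t$. These define the private error matrix
$$E_t=\frac{A(s_tb)-A(w_t)}{3\theta}.$$

Let $S$ be the cyclic shift matrix of order $T+1$. Let $G_0,G_1,\dots$ be independent $d\times(T+1)$ matrices with independent $\mathcal N(0,1/(T+1))$ entries. The *probe process* is
$$Z_0=\sigma_0G_0,\qquad Z_j=Z_{j-1}+\eta E_jZ_{j-1}S+\sigma_jG_j.\tag{4}$$

We simulate a *batch* of $k$ copies of this process as follows. Step $j$ needs the private products $A(s_jb)Z_{j-1}$. We obtain all $k$ of them from one noisy sum over $s_jb$, with
$$c_x=\big(u_xu_x^TZ_{j-1}^{(1)},\dots,u_xu_x^TZ_{j-1}^{(k)}\big),\qquad \Delta=4\sqrt{\frac{k\phi_{j-1}}{\mu\nu}},\qquad \sigma=\frac{3\theta\sigma_j}{\eta\sqrt{T+1}}.\tag{5}$$
We substitute the released products into $Z_{j-1}+\eta E_jZ_{j-1}S$ and add no further noise. With Gaussian $\xi$ and no clipping, this gives exactly $k$ independent copies of (4), since $G_jS$ has the law of $G_j$.

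**Algorithm 2: $\mathsf{Peel}_i(b,\nu)$.** For $t=1,\dots,T$:

1. Simulate a fresh batch up to $Z_{t-1}$. For each $x$, let $\hat v_x$ and $\hat q_x$ be the batch averages of $\|Z_{t-1}^Tu_x\|^2$ and $u_x^TZ_{t-1}SZ_{t-1}^Tu_x$.
2. Set $s_{t,x}=1$ if $\hat v_x\le8\phi_{t-1}/\nu$, and $s_{t,x}=0$ otherwise.
3. Compute $\tilde w=\mathsf{Est}_{i-1}(s_tb)$. Let $H$ be the noisy sum over $s_tb$ with $c_x=u_xu_x^T$, $\Delta=1/\mu$ and $\sigma=\theta^2/\rho$.
4. For $c\in\{1,2\}$, let $\mathcal W(c)$ be the set of $w\ge0$ with $\|w\|_1\le\nu$ and
$$\|A(w)\|\le c,\qquad \|A(w)-A(\tilde w)\|\le c\theta,\qquad \max_x|u_x^T(A(w)-H)u_x|\le c\theta^2/\mu.$$
Find $w_t\in\mathcal W(2)$ with $\langle w_t,\hat q\rangle\ge\sup_{w\in\mathcal W(1)}\langle w,\hat q\rangle-\eta\theta\phi_{t-1}$. If none is found, set $w_t=0$.

Return $\bar s=\frac1T\sum_ts_t$ and $\bar w=\frac1T\sum_tw_t$.

### 3.3 From operator norm to relative error

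**Algorithm 3: PSA.**

1. Let $\mu_j=2^j\mu$ and $N_J=2\mu_JI$.
2. For $j=J,\dots,0$: set $u_x=N_j^{-1/2}x$ and compute $w=\mathsf{Est}_p(a)$. If $j>0$, set $N_{j-1}=M(w)+\frac\gamma8N_j+\mu_{j-1}I$.
3. Round the last $w$ down to the grid $\mathcal G=\{0,\frac1m,\frac2m,\dots,2n\}^{\mathcal X}$. With probability $\beta/4$, replace it by a uniform element of $\mathcal G$. Output the result.

The rounding is well defined because $\mathsf{Est}_p$ always returns $\|w\|_1\le2n$. Step 3 is there so that approximate sampling of the noise does not spoil pure privacy.

### 3.4 Other approaches

Matrix multiplicative weights would probe the error with $\exp(\eta\sum_{j<t}E_j)$. Computing this applies each old matrix $E_j$ to vectors that its filter $s_j$ was not designed for, so the sensitivity is uncontrolled. In (4), $E_j$ is only ever applied to copies of $Z_{j-1}$.

Oja's iteration with a fixed real step size shares this property, but it can have linear regret (arXiv:2612.14446; see arXiv:2612.21107 for a positive result with linear memory). The shift $S$ in effect runs that iteration with $T+1$ complex step sizes at once.

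### 3.5 Main results

**Theorem 1.** PSA is $\epsilon$-differentially private. It has an $\epsilon$-differentially private implementation whose running time is polynomial in $m$, $d$, $n$, $1/\gamma$ and $\log(1/(\epsilon\beta))$.

**Theorem 2 (Error of PSA).** For every universe and data set, with probability at least $1-\beta$, the output $w$ of PSA or of this implementation makes $M(w)$ a $(\gamma,\lambda)$-approximation to $M(a)$, where
$$\lambda=\gamma\mu=O\left(\frac{\log(m/\beta)}{\epsilon\,\gamma^{1+4/p}}\ \log^{4p+8}\frac n\gamma\right).$$

Under approximate privacy the dependence on the universe improves.

**Theorem 3.** For $\delta\in(0,1/2]$, there is an $(\epsilon,\delta)$-differentially private variant of PSA for which $\log(m/\beta)$ in Theorem 2 is replaced by $\sqrt{\log(m/\beta)\log(1/\delta)}$.

A fine net of the unit ball has $\log m=\tilde O(d)$, so these theorems recover the known scalings $d$ and $\sqrt d$. Records with $s$ nonzero coordinates can be rounded to a universe with $\log m=O(s\log(dn))$, so their sparsity takes the place of the dimension.

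Our next result shows that Theorem 2 is nearly optimal.

**Theorem 4 (Lower bound).** Let $\gamma\le1/4$, $m\ge\max\{3000,\gamma^{-4}\}$ and $n\ge\log m/(\epsilon\gamma^2)$. There is a universe of $m$ unit vectors with the following property. Any $\epsilon$-differentially private algorithm that outputs a $(\gamma,\lambda)$-approximation with probability at least $1/2$ on every data set has
$$\lambda\ge\frac{\log m}{1100\,\epsilon\gamma}.$$

One release serves many learning tasks.

**Corollary 5.** Write $M=M(a)$ and $\hat M=M(w)$. On the event of Theorem 2, the following hold simultaneously.

(a) For each $r<d$, the projection $\Pi$ onto the top $r$ eigenvectors of $\hat M$ satisfies
$$\|(I-\Pi)M(I-\Pi)\|\le\frac{(1+\gamma)\lambda_{r+1}(M)+2\lambda}{1-\gamma},$$
where $\lambda_{r+1}$ denotes the $(r+1)$-th largest eigenvalue.

(b) Regard each record as a pair $x=(z,y)$ of features and a label. For every $\kappa\ge\lambda/\gamma$, minimizing the ridge objective $\sum_xa_x(\langle z,\vartheta\rangle-y)^2+\kappa(\|\vartheta\|^2+1)$ with $w$ in place of $a$ gives a $\frac{1+\gamma}{1-\gamma}$-approximate minimizer for $a$.

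*Proof.* For (a), combine $(1-\gamma)M\preceq\hat M+\lambda I$ with $\lambda_{r+1}(\hat M)\le(1+\gamma)\lambda_{r+1}(M)+\lambda$. For (b), the objective is the quadratic form of $M+\kappa I$ at $(\vartheta,-1)$, and (1) preserves this form within a factor $1\pm\gamma$. ∎

## 4 Analysis of PSA

Let $Q$ be the number of noisy sums that PSA makes. It is fixed in advance, and $\log Q=O(\ell)$. Let $\tau=2me^{-\rho^2/2}$. For large $C$ we have $\tau\le\beta/(8Q)\le1/16$.

### 4.1 Privacy guarantee

**Lemma 6.** The function $e^{-h}$ in (2) is log-concave and integrable. After normalization it is at least $1/(1+\tau)$ times the standard Gaussian density, so the two laws are within total variation distance $\tau$. A noisy sum is $(\rho\Delta/\sigma)$-differentially private.

*Proof.* The function $h$ is a maximum of affine functions, hence convex. Completing the square gives $h(g)=\frac12\|g\|^2-\frac12\mathrm{dist}(g,P)^2$. For the claims about the density it therefore suffices to show that $\mathbb E\,e^{\mathrm{dist}(G,P)^2/2}\le1+\tau$ for a standard Gaussian vector $G$.

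A union bound gives $\Pr(G\notin P)\le\tau$. Let $\Psi$ be the standard normal tail function, and define $z$ by $\Psi(z)=\tau$, so that $z\ge1$. The Gaussian isoperimetric inequality (Borell, 1975) gives
$$\Pr(\mathrm{dist}(G,P)>t)\le\Psi(z+t)\le\tau e^{-zt-t^2/2}.$$
Hence
$$\mathbb E\,e^{\mathrm{dist}(G,P)^2/2}=1+\int_0^\infty te^{t^2/2}\Pr(\mathrm{dist}(G,P)>t)\,dt\le1+\frac{\tau}{z^2}\le1+\tau.$$

For privacy, let $\|a-a'\|_1\le1$ and $g'=\sigma^{-1}\sum_x(a_x-a'_x)\bar c_x$. For every $g$,
$$|h(g+g')-h(g)|\le\sup_{y\in P}|\langle g',y\rangle|\le\rho\Delta/\sigma.$$
This bounds the logarithm of the ratio of the two output densities. ∎

We can now prove the privacy claim of Theorem 1. The implementation is treated in Section 5.

*Proof.* On every execution $N_j\succeq\mu I$, so $\|u_x\|^2\le1/\mu$. By Lemma 6, a noisy sum of type (5) has privacy cost
$$\frac{4\rho\sqrt{k(T+1)}}{3\theta\mu}=O\left(\frac{L\sqrt T}{\eta\theta^2\mu}\right).$$
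The release of $H$ costs $\rho^2/(\theta^2\mu)$, which obeys the same bound.

A call to $\mathsf{Peel}_i$ makes at most $T^2$ noisy sums of its own and $T$ calls to $\mathsf{Est}_{i-1}$. Let $\epsilon_i$ be the total cost of $\mathsf{Est}_i$, with $\epsilon_0=0$. Since $J=O(\ell)$, $1/\eta=O(\ell/\alpha)$ and $T=O(\ell^3/\alpha^2)$,
$$\epsilon_i\le JT\epsilon_{i-1}+O\left(\frac{JLT^{5/2}}{\eta\,\alpha^{2i-2}\mu}\right)\le O\left(\frac{\ell^4}{\alpha^2}\right)\epsilon_{i-1}+O\left(\frac{L\ell^{10}}{\alpha^{2i+4}\mu}\right).$$
By induction, $\epsilon_i=O(L\ell^{4i+6}\alpha^{-2i-4}/\mu)$. The cost of PSA is thus
$$(J+1)\epsilon_p=O\big(L\ell^{4p+7}\gamma^{-2-4/p}/\mu\big),$$
which is at most $\epsilon/2$ for large $C'$. ∎

### 4.2 Upper bound on error

We need the following lemma, which is proved in the Appendix.

**Lemma 7.** Let $E_1,\dots,E_T$ be real symmetric matrices of norm at most $1$, and let $F(\zeta)=(I+\zeta E_T)\cdots(I+\zeta E_1)$. If $\|F(\zeta)\|\le e^K$ for all complex $\zeta$ with $|\zeta|\le\eta$, then
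$$\Big\|\sum_tE_t\Big\|\le\frac4{\pi\eta}\Big(K+\frac{\eta^2T}2\Big).$$

We first study the *ideal execution*, in which every $\xi$ is standard Gaussian and nothing is clipped. Within a call to $\mathsf{Peel}_i$, the symbol $\mathbb E$ denotes expectation over a fresh copy of (4), with the matrices $E_j$ held fixed. Define
$$v_{j,x}=\mathbb E\|Z_j^Tu_x\|^2,\qquad q_{j,x}=\mathbb E\,u_x^TZ_jSZ_j^Tu_x.$$
Call the ideal execution *good* if it satisfies the following two conditions.

- **(G1)** For every batch, every state $Z_j$ that it reaches and every $x$, the batch averages corresponding to $v_{j,x}$ and $q_{j,x}$ are within $\eta\theta v_{j,x}$ of these values.
- **(G2)** Every release $H$ satisfies $\max_x|u_x^T(H-A(s_tb))u_x|\le\theta^2/\mu$.

**Lemma 8.** The ideal execution is good with probability at least $1-\beta/4$. In a good execution, no vector exceeds its clipping level.

*Proof.* Condition on everything that precedes a batch. This fixes the matrices $E_j$ that the batch uses. Then $y=Z_j^Tu_x$ is a centered Gaussian vector with $\mathbb E\|y\|^2=v_{j,x}$, which we may assume is positive.

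The variable $\|y\|^2/v_{j,x}$ is a convex combination of squared standard normal variables. Jensen's inequality gives $\mathbb E\exp(\|y\|^2/(4v_{j,x}))\le\sqrt2$. Also $|y^TSy|\le\|y\|^2$. By Bernstein's inequality for subexponential variables, the batch violates (G1) with probability at most $4mT\exp(-c_0k\eta^2\theta^2)$, for an absolute constant $c_0>0$. For large $C$ this is at most $\beta/(8Q)$.

In (G2), each error is Gaussian with standard deviation at most $\theta^2/(\rho\mu)$, so a release fails with probability at most $\tau$. There are at most $Q$ batches and $Q$ releases, which proves the first claim.

The vectors used for $H$ never exceed their clipping level. In (5), only records with $s_{j,x}=1$ contribute. For these, the average of $\|Z_{j-1}^Tu_x\|^2$ in the batch of round $j$ was at most $8\phi_{j-1}/\nu$. Since $\eta\theta\le1/3$, condition (G1) shows that its average in any later batch is at most $16\phi_{j-1}/\nu$. Thus $\|c_x\|^2\le16k\phi_{j-1}/(\mu\nu)=\Delta^2$. ∎

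The next lemma is the main step.

**Lemma 9.** Consider a call $\mathsf{Peel}_i(b,\nu)$ in a good execution. Suppose that $A(b)\preceq I$, that $\|b\|_1\le\nu$, and that its calls to $\mathsf{Est}_{i-1}$ have error at most $\theta$. Then
$$\|(1-\bar s)b\|_1\le\nu/2\qquad\text{and}\qquad\|A(\bar sb)-A(\bar w)\|\le24\eta\theta.$$

*Proof.* **Step 1: a dimension-free potential.** Define matrices $C_r^{j,t}$ by
$$(I+\zeta E_t)\cdots(I+\zeta E_{j+1})=\sum_{r=0}^{t-j}\zeta^rC_r^{j,t},$$
so that $C_0^{j,t}=I$. Unrolling (4) gives
$$Z_t=\sum_{j=0}^t\sigma_j\sum_{r=0}^{t-j}\eta^r\,C_r^{j,t}G_jS^r.$$
For $0\le r,r'\le T$, the trace of $S^{r-r'}$ vanishes unless $r=r'$. So for fixed matrices $B$ and $B'$,
$$\mathbb E\langle BG_jS^r,\,B'G_jS^{r'}\rangle=\langle B,B'\rangle\,\mathbf 1(r=r').$$
The terms in the expansion of $Z_t$ are therefore orthogonal in expectation.

Let $Y_t=Z_t-\sum_{j\le t}\sigma_jG_j$ be the sum of the terms with $r\ge1$. Put $R_t=\mathbb E\|Y_t\|_F^2$ and $V_t=\sum_{j\le t}\sigma_j^2$. Orthogonality gives
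$$R_t=\sum_{j=0}^t\sigma_j^2\sum_{r\ge1}\eta^{2r}\|C_r^{j,t}\|_F^2=\mathbb E\|Z_t\|_F^2-dV_t.\tag{6}$$
Expanding the squared norm in (4), and using the second expression in (6), we get
$$R_t-R_{t-1}=\frac{2\eta}{3\theta}\langle s_tb-w_t,\,q_{t-1}\rangle+\eta^2\,\mathbb E\|E_tZ_{t-1}\|_F^2.\tag{7}$$
Since $\mathbb E\,G_jG_j^T=I$, splitting $Z_t$ into $Y_t$ and the remaining noise shows that every fixed matrix $B$ satisfies
$$\mathbb E\|BZ_t\|_F^2\le2\|B\|^2R_t+2\|B\|_F^2V_t.\tag{8}$$
Our potential is $\Phi_t=R_t+V_t\nu/\mu$.

**Step 2: the error matrices are small.** By the hypotheses and (G2), $s_tb\in\mathcal W(1)$ in round $t$. Hence step 4 of Algorithm 2 finds a point $w_t\in\mathcal W(2)$. Comparing both $A(s_tb)$ and $A(w_t)$ with $A(\tilde w)$ gives $\|E_t\|\le1$. Comparing both with $H$ gives
$$\|A(s_tb)-A(w_t)\|_F^2=\sum_x(s_tb-w_t)_x\ u_x^T\big(A(s_tb)-A(w_t)\big)u_x\le2\nu\cdot\frac{3\theta^2}\mu.$$
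Therefore $\|E_t\|_F^2\le\nu/\mu$.

**Step 3: the potential grows slowly.** We show by induction that $\Phi_t\le\phi_t$. We have $\Phi_0=1$. Assume the bound for $t-1$, and write $\phi=\phi_{t-1}$.

Apply (8) with $B=A(b)^{1/2}$ and with $B=A(w_t)^{1/2}$. Both have squared Frobenius norm at most $\nu/\mu$, and their squared operator norms are at most $1$ and $2$. Thus
$$\langle b,v_{t-1}\rangle\le2\phi,\qquad\langle w_t,v_{t-1}\rangle\le4\phi.\tag{9}$$
The choice of $w_t$, condition (G1) and (9) give
$$\langle s_tb-w_t,q_{t-1}\rangle\le\langle s_tb-w_t,\hat q\rangle+\eta\theta\langle b+w_t,v_{t-1}\rangle\le7\eta\theta\phi.$$
By (8) and Step 2, $\mathbb E\|E_tZ_{t-1}\|_F^2\le2\phi$. Finally, $\sigma_t^2\nu/\mu=\eta^2\phi$. Substituting these bounds in (7),
$$\Phi_t\le\Phi_{t-1}+\big(\tfrac{14}3+2+1\big)\eta^2\phi\le(1+8\eta^2)\phi=\phi_t.$$

**Step 4: little mass is set aside.** In round $t$ we have $\hat v\le2v_{t-1}$ entrywise. By Markov's inequality and (9),
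$$\|(1-s_t)b\|_1\le\frac{\nu}{8\phi_{t-1}}\langle b,\hat v\rangle\le\frac\nu2.$$
Averaging over $t$ proves the first claim.

**Step 5: the average error is small.** Keeping only the term $j=0$ in (6),
$$\sum_{r\ge1}\eta^{2r}\|C_r^{0,T}\|_F^2\le\frac{\phi_T}{\sigma_0^2}\le ne^{8\eta^2T}.$$
Let $F$ be the product in Lemma 7. For $|\zeta|\le\eta$, the Cauchy–Schwarz inequality gives
$$\|F(\zeta)\|\le1+\sum_{r=1}^T\eta^r\|C_r^{0,T}\|\le2\sqrt{Tn}\,e^{4\eta^2T}\le e^{5\eta^2T}.$$
The last step holds for large $C$, because $\eta^2T\ge C\ell$ and $\log(Tn)=O(\ell+\log C)$. Lemma 7 now gives $\|\sum_tE_t\|\le\frac{22}\pi\eta T\le8\eta T$. The second claim follows from $A(\bar sb)-A(\bar w)=\frac{3\theta}T\sum_tE_t$. ∎

We are ready to prove Theorem 2.

*Proof.* Fix a good execution. We first show by induction on $i$ that every call $\mathsf{Est}_i(b)$ with $A(b)\preceq I$ satisfies (3). This is clear for $i=0$.

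For $i\ge1$, every portion that arises during the call is entrywise at most $b$, so Lemma 9 applies to each of the $J$ calls to $\mathsf{Peel}_i$ in turn. The portion left at the end has mass at most $n/2^J\le1$, so its matrix has norm at most $1/\mu$. Since $\mu\ge16/\gamma$, the total error is at most
$$24J\eta\theta+\frac1\mu\le\frac{\alpha^i}2+\frac\gamma{16}\le\alpha^i.$$

Write $M=M(a)$. We next show by downward induction on $j$ that
$$M+\mu_jI\preceq N_j\preceq2(M+\mu_jI).\tag{10}$$
This holds for $j=J$, since $\|M\|\le n\le\mu_J$. If it holds for $j$, then $A(a)\preceq I$ at stage $j$, and (3) gives
$$-\tfrac\gamma8N_j\preceq M(w)-M\preceq\tfrac\gamma8N_j.\tag{11}$$
For $j>0$ it follows that
$$M+\mu_{j-1}I\preceq N_{j-1}\preceq M+\mu_{j-1}I+\tfrac\gamma4N_j\preceq(1+\gamma)(M+\mu_{j-1}I),$$
which proves (10) for $j-1$.

At $j=0$, (10) and (11) give $\pm(M(w)-M)\preceq\frac\gamma4(M+\mu I)$. Rounding changes $M(w)$ by at most $1$ in norm. The result is a $(\gamma,\gamma\mu)$-approximation.

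By Lemma 8, restoring the clipping does not change a good execution. By Lemma 6, restoring the true noise changes the output law by at most $Q\tau\le\beta/8$ in total variation. Including the random replacement in step 3 of PSA, the failure probability is at most $5\beta/8$. The implementation in Section 5 adds less than $\beta/8$ to this. ∎

Theorem 3 follows from the same analysis.

*Proof.* Use Gaussian $\xi$ and keep the clipping. Let $\rho'=2\sqrt{\log(2Q/\delta)}=O(\sqrt{\ell\log(1/\delta)})$. By the guarantee of the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1), each noisy sum is $(\rho'\Delta/\sigma,\ \delta/Q)$-differentially private, provided $\rho'\Delta/\sigma<1$. Multiplying $\mu$ by $\rho'/\rho$ therefore leaves every cost in Section 4.1 unchanged. The error analysis used only $\mu\ge16/\gamma$, which still holds. ∎

### 4.3 Lower bound on error

We prove Theorem 4 by a packing argument (Hardt and Talwar, 2010). The records share a common component, as in the construction of Chaudhuri et al. (2012).

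*Proof.* Let $\mathcal X=\{(e_0+e_i)/\sqrt2:1\le i\le m\}$, where $e_0,\dots,e_m$ are orthonormal. Put
$$k=\Big\lfloor\frac1{16\gamma^2}\Big\rfloor\ge\frac1{32\gamma^2},\qquad\omega=\Big\lfloor\frac{\log m}{8\epsilon}\Big\rfloor\ge\frac{\log m}{16\epsilon}.$$
For a $k$-subset $U$ of $\{1,\dots,m\}$, let $a^U$ contain $\omega$ copies of each record indexed by $U$. Its size is $\omega k\le n$.

A random $k$-subset meets a fixed one in more than $k/2$ elements with probability at most $2^k(k/m)^{k/2}\le m^{-k/4}$. A greedy choice thus gives a family of at least $m^{k/4}$ subsets whose pairwise intersections have size at most $k/2$.

Suppose one matrix is a $(\gamma,\lambda)$-approximation to both $M=M(a^U)$ and $M'=M(a^{U'})$, for distinct members $U,U'$ of the family. Then
$$M-M'\preceq\gamma(M+M')+2\lambda I.$$
Let $j=|U\setminus U'|\in[k/2,k]$ and $y=\sqrt k\,e_0+\sum_{i\in U\setminus U'}e_i-\sum_{i\in U'\setminus U}e_i$. Direct calculation gives
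$$y^T(M-M')y=2\omega j\sqrt k,\qquad y^T(M+M')y=\omega(k^2+j),\qquad\|y\|^2=k+2j.$$
Hence $\omega k^{3/2}\le2\gamma\omega k^2+6\lambda k$. Since $2\gamma\sqrt k\le1/2$, this forces $\lambda\ge\omega\sqrt k/12$.

If $\lambda<\omega\sqrt k/12$, then the sets of correct outputs for the data sets $a^U$ are disjoint. Each $a^U$ is at distance $\omega k$ from the empty data set. By privacy, the algorithm run on the empty data set gives each of these sets probability at least $\frac12e^{-\epsilon\omega k}$. Summing,
$$1\ge\tfrac12m^{k/4}e^{-\epsilon\omega k}\ge\tfrac12m^{k/8}>1,$$
a contradiction. So $\lambda\ge\omega\sqrt k/12\ge\log m/(1100\,\epsilon\gamma)$. ∎

## 5 Implementation

We now finish the proof of Theorem 1. For fixed $p$, PSA makes polynomially many noisy sums, each of polynomial dimension. Step 4 of Algorithm 2 is a convex program over a simplex, with slack in both its constraints and its objective, so the ellipsoid method solves it in polynomial time. It uses only public quantities. It remains to sample the noise.

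We use the following consequence of Lovász and Vempala (2006, Theorem 1.1). Let $f$ be a log-concave density on $\mathbb R^D$ that can be evaluated up to a constant factor, and whose covariance eigenvalues lie between two positive absolute constants. Given a draw from a density that is at most $2f$, one can sample within total variation distance $\delta_0$ of $f$ using $\mathrm{poly}(D,\log(1/\delta_0))$ operations and evaluations.

Our noise meets these conditions.

- Evaluating $h$ is a convex quadratic program.
- By Lemma 6, a standard Gaussian vector is a valid starting point.
- Each one-dimensional marginal is symmetric, log-concave and within total variation distance $1/16$ of $\mathcal N(0,1)$. It puts mass at least $1/4$ outside $[-1,1]$, so its variance is at least $1/4$. It puts mass at least $1/2$ inside $[-1,1]$, and a log-concave density on the line is at most the reciprocal of its standard deviation. So its variance is at most $16$.

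To keep privacy pure we use the uniform mixing in step 3 of PSA, a standard device (see Balcer and Vadhan, 2018). With exact noise, every point of $\mathcal G$ has output probability at least $\beta/(4|\mathcal G|)$. Sample each noise vector to accuracy
$$\delta_0=\frac{\epsilon\beta}{32\,Q\,|\mathcal G|}.$$
The output law then moves by at most $Q\delta_0$ in total variation, so each output probability changes by a factor in $[1-\epsilon/8,\ 1+\epsilon/8]$. The exact algorithm is $(\epsilon/2)$-differentially private, and hence the implementation is $\epsilon$-differentially private. Since $\log|\mathcal G|=O(m\log(mn))$, the running time is polynomial. ∎

## 6 Conclusion

Once a small relative error is allowed, the cost of privately releasing a second moment matrix is controlled by the logarithm of the number of possible records, whatever their dimension and geometry. PSA attains this under pure privacy, in time polynomial in the size of the universe.

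We do not know whether the exact worst-case rate is $\Theta(\log m/(\epsilon\gamma))$. Our logarithmic factors are large, and reducing them would be necessary for practical use. It would also be useful to identify structured universes of exponential size for which the filters and convex programs can be handled in time polynomial in $d$.

## Appendix: A lemma on matrix products

We prove Lemma 7.

*Proof.* Fix a real unit vector $y$ and define the entire function
$$g(\zeta)=e^{T\zeta^2/2}\,y^TF(\zeta)y.$$
Then $g(0)=1$ and $g'(0)=y^T(\sum_tE_t)y$. For real $s$, symmetry of $E_t$ gives $\|I+\mathrm isE_t\|^2\le1+s^2\le e^{s^2}$. Hence $|g|\le1$ on the imaginary axis. On the disc $|\zeta|\le\eta$ we have $|g|\le e^{K'}$, where $K'=K+\eta^2T/2$.

Consider the half-disc $\{|\zeta|<\eta,\ \mathrm{Re}\,\zeta>0\}$. The function $\frac4\pi\mathrm{Re}\arctan(\zeta/\eta)$ is bounded and harmonic there, with boundary values $0$ on the diameter and $1$ on the arc. The function $\log|g|$ is subharmonic and bounded above. The maximum principle, in the form of the two-constants theorem, gives
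$$\log|g(s)|\le\frac{4K'}\pi\arctan\frac s\eta\qquad(0<s<\eta).$$
Dividing by $s$ and letting $s\to0$ yields $g'(0)\le4K'/(\pi\eta)$. The same argument applied to $g(-\zeta)$ bounds $-g'(0)$. Maximizing over $y$ proves the lemma. ∎

## References

- A. Aamand, J. Chen, M. Dalirrooyfard, S. Mitrović, Y. Nevmyvaka, S. Silwal, Y. Xu. Breaking the $n^{1.5}$ additive error barrier for private and efficient graph sparsification via private expander decomposition. ICML, 2025.
- V. Balcer, S. Vadhan. Differential privacy on finite computers. ITCS, 2018.
- J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.
- C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. Preprint, 2018.
- K. Chaudhuri, A. Sarwate, K. Sinha. Near-optimal algorithms for differentially-private principal components. arXiv:1207.2812, 2012.
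- T. d'Orsi, G. Novikov. On purely private covariance estimation. arXiv:2510.26717, 2025.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. STOC, 2014.
- M. Eliáš, M. Kapralov, J. Kulkarni, Y. T. Lee. Differentially private release of synthetic graphs. SODA, 2020.
- M. Eliáš et al. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.
- C. Fan, J. Liu, P. Peng, H. Xu, Z. Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846, 2026.
- J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. Preprint, 2026.
- M. Gaboardi, E. Gallego Arias, J. Hsu, A. Roth, Z. S. Wu. Dual query. ICML, 2014.
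- B. Ghazi et al. PREM: Privately answering statistical queries with relative error. COLT, 2025.
- R. A. Gowtham et al. Introducing the Huber mechanism for differentially private low-rank matrix completion. Preprint, 2022.
- M. Hardt, E. Price. The noisy power method. NIPS, 2014.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS, 2023.
- G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.
- M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS, 2014.
- M. Kapralov, K. Talwar. On differentially private low rank approximation. SODA, 2013.
- M. Li, G. Miller, R. Peng. Iterative row sampling. FOCS, 2013.
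- C. Liu, B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.
- L. Lovász, S. Vempala. Fast algorithms for logconcave functions. FOCS, 2006.
- A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. SODA, 2023.
- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
- Settling pure differentially private covariance estimation. arXiv:2612.11336, 2026.
- Linear regret for Oja's algorithm under oblivious rank-one rewards. arXiv:2612.14446, 2026.
- Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.
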